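\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Deeper recursion can worsen the matrix multiplication\\ bound of combination loss analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combination loss analysis bounds the matrix multiplication exponent $\omega$ by the optimum of a non-convex problem with two hyperparameters: the size $q$ of the Coppersmith--Winograd tensor and the recursion level $\ell^*$. Each increase of the level so far has improved the bound, most recently from $3$ to $4$ \citep{dupont}. We ask whether this must continue, and show that it need not. For all sufficiently large $q$, level $4$ is the unique best level: its global optimum is strictly smaller than that of every other level, however deep. The proof reduces the problem, to first order in $q^{-2}$, to a scalar recursion. We also show that for every $q\ge2$ the optima converge as the level grows, at an explicit rate.
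\end{abstract}

\section{Introduction}

Since \citet{cw}, a standard way to lower the bound on $\omega$ has been to apply the laser method to a higher power of their tensor $CW_q$. For the classical method, each squaring that was tried improved the bound \citep{legall,aflg}. The same has been true of combination loss analysis \citep{dwz,vxxz,alman}, which at recursion level $\ell^*$ works with the $2^{\ell^*-1}$-th power (Table~\ref{tab:known}). \citet{dupont} reached level $4$ by optimizing about seven million parameters, and they present the level as a way to exchange computation for a better bound.

Little has been proved about this exchange. The numerical searches are local, so they do not compare the true optima. The closest theoretical work is by \citet{aflg}. Their lower bound ($2.3078$ for $q=5$) applies to combination loss analysis at all levels \citep{dwz}, but does not distinguish between them. A different method has since given $\omega\le9/4$ over $\mathbb C$ \citep{openai}; our subject is the optimization problem itself.

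\begin{table}[b]
\centering
\begin{tabular}{c|l|l}
$\ell^*=2$ & \citet{alman} & $2.37432$\\ \hline
$\ell^*=3$ & \citet{alman} & $2.371339$\\ \hline
$\ell^*=4$ & \citet{dupont} & $2.371177$\\ \hline
$\ell^*=4$ & \citet{zadeh} & $2.37115924$
\end{tabular}
\caption{Bounds found numerically at each level.}\label{tab:known}
\end{table}

Let $\Omega(q,\ell)$ be the global optimum of the problem in \citet[Section~2]{dupont} with $\ell^*=\ell$. We show that it is not monotone in $\ell$.

\begin{theorem}\label{thm:main}
There is a constant $q_0$ such that, for all $q\ge q_0$ and all $\ell\ge2$ with $\ell\ne4$,
\[
\Omega(q,\ell)\ \ge\ \Omega(q,4)+\frac{10^{-4}}{q^2\ln q}.
\]
\end{theorem}

Without monotonicity, it is not evident that the optima have a limit. They do.

\begin{theorem}\label{thm:limit}
For every $q\ge2$, the limit $\Omega(q,\infty)=\lim_\ell\Omega(q,\ell)$ exists, and $|\Omega(q,\ell)-\Omega(q,\infty)|=O_q(\ell^{3/2}2^{-\ell})$.
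\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. Certain rare words reveal that a block is a zero-shape leaf, and the objective rewards this information. The reward is larger when such a leaf is unexpected given the shape of its parent. Blocks directly under the root have no parent shape, and adding a level gives them one. For blocks of length $8$, this lowers a reward factor from about $4.72$ to at most $3.88$. The longer leaves that become available are too rare to make up the difference.

We first restate the problem and solve it to first order for large $q$. We then compare the levels, and finally prove Theorem~\ref{thm:limit}. All numerical steps can be checked with a calculator.

\section{Optimization problem}

We restate the problem of \citet{alman} and \citet{dupont} in probabilistic notation. Logarithms are natural, which does not affect $\Omega$. We write $\phi(t)=-t\log t$, and $D(\cdot\|\cdot)$ for relative entropy. For scalars, $D(x\|y)=x\log(x/y)-x+y$. This function is non-negative, homogeneous, jointly convex and lower semicontinuous.

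\subsection{Tree structure and parameters}

Put $n=2^{\ell^*-1}$. A node $T$ at level $\ell$ has \emph{length} $|T|=k=2^{\ell-1}$ and a \emph{shape} $s=(s_X,s_Y,s_Z)\in\mathbb Z_{\ge0}^3$ with sum $2k$. For each dimension $W\in\{X,Y,Z\}$, it generates a random \emph{word} in $\{0,1,2\}^k$ with digit sum $s_W$ and law $\beta_{T,W}$.
\begin{itemize}
\item \textbf{Zero-shape leaves} have a zero coordinate, whose word is $\vec0$. The other two words are $L$ and $\vec2-L$. The law $\beta_T$ of $L$ is a free parameter.
\item \textbf{Positive leaves} have shape $(1,1,2)$, up to order. Two words are uniform on $\{01,10\}$. The third is $02,20,11$ with probabilities $\mu,\mu,1-2\mu$, where $\mu$ is free.
\item \textbf{Internal nodes} have positive shape and $k\ge4$. Such a node draws a \emph{region} $r$, that is, an ordering $(W_1,W_2,W_3)$ of the dimensions, from a free distribution $A_T$. It then draws a shape $u\le s$ with sum $k$ from a free distribution $\alpha=\alpha_T^{(r)}$. It concatenates independent words from its children $T[u,r]$ and $T[s-u,r]$.
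\item \textbf{The root} draws a region and a shape $u$ with sum $2n$ in the same way, and uses the single child of shape $u$.
\end{itemize}
A \emph{site} is the root or an internal node, together with a region. The \emph{mass} $m$ of a node or site is the expected number of times that this process visits it. Let $N_T$ be the expected total number of twos in the three words of $T$.

\subsection{Derived quantities}

\paragraph{Rates.}
At a site, let $\varkappa$ be the number of children used ($1$ at the root, otherwise $2$). Let $L$ be the $W_i$-word of the site. Let $u'$ and $L'$ be the shape and $W_i$-word of one of the $\varkappa$ children, chosen uniformly. For $i=2,3$, the \emph{class} of $u'$ is
\[
\chi_2=\big(u'_{W_2},\,[u'_{W_3}=0]\big),\qquad
\chi_3=\big(u'_{W_3},\,[u'_{W_1}=0],\,[u'_{W_2}=0]\big).
\]
The three \emph{rates} of the site are
\[
e_1=H(u_{W_1})-P(\alpha),\qquad e_i=H(L)-\varkappa H(L'\mid\chi_i)\quad(i=2,3).
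\]
Here $P=H^{\max}-H$ is the penalty, and $H^{\max}(\alpha)$ is the largest entropy of a distribution on the allowed shapes with the marginals of $\alpha$. It is concave and upper semicontinuous on a simplex, hence continuous. The terms $\varkappa H(L'\mid\chi_i)$ are called $\eta$ by \citet{dupont}.

\paragraph{Retained exponent and matrix size.}
Group the sites by level and region, treating the root as a separate level. Each group contributes $\min_i\sum m\,e_i$ to the \emph{retained exponent} $E$. The positive leaves contribute $\min_W\sum m_TH(\beta_{T,W})$.

The \emph{matrix size} $M$ is the least coordinate of a mass-weighted sum of triples over the leaves. A zero-shape leaf supplies $H(\beta_T)+(k-N_T)\log q$ in its first zero coordinate. A leaf of shape $(1,1,2)$ supplies $(1-2\mu,1-2\mu,2\mu)\log q$, and similarly for the other orders. Finally, $\Omega(q,\ell^*)$ is the least $\Omega$ for which some parameters satisfy
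\begin{equation}\label{eq:problem}
E+\Omega M\ \ge\ n\log(q+2).
\end{equation}

\subsection{Two ways to count the score}

Write $\Omega=3\tau$. The \emph{score} $S$ is obtained from $E+3\tau M$ by replacing every minimum of three terms by their average. It is a sum over sites and leaves. We can therefore define the score $S_T$ of the subtree under a node or root site $T$, with masses normalized by $m_T=1$.

The \emph{loss} $\Lambda_T$ is the mass-weighted sum of the following non-negative terms over this subtree. Each internal node contributes $I(L;r)$ for each of its three words. Each site contributes $P(\alpha)+I(L;u\mid u_{W_1})$ for $i=1$, and $\varkappa I(L';u'\mid\chi_i)$ for $i=2,3$.

\begin{lemma}\label{lem:count}
For $T$ of length $k$, with $U$ ranging over the zero-shape leaves of its subtree,
\begin{equation}\label{eq:fine}
S_T=\tfrac13\sum_WH(\beta_{T,W})+(\tau-\tfrac23)\sum_Um_UH(\beta_U)+\tau(k-N_T)\log q-\tfrac13\Lambda_T.
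\end{equation}
Moreover, at every site and for $i=2,3$,
\begin{equation}\label{eq:coarse}
e_i\le H(u_{W_i})+\varkappa I(L';\chi_i\mid u'_{W_i}).
\end{equation}
Equality holds at the root. Elsewhere, if $\alpha(u)=\alpha(s-u)$ for all $u$, the deficit is $I(L_{\rm left};L_{\rm right}\mid u_{W_i})$.
\end{lemma}

\begin{proof}
Since $L$ determines $u_{W_i}$, each rate equals $H(L)-\varkappa H(L'\mid u')$ minus its loss term. Also, the entropy of a node's word exceeds the average over its sites by $I(L;r)$. Summing over the tree telescopes. The entropies of positive leaves cancel against their contribution to $E$, and each zero-shape leaf is left with $-\frac23H(\beta_U)$. Adding the matrix sizes gives \eqref{eq:fine}. The rest follows from $H(L)=H(u_{W_i})+H(L\mid u_{W_i})$ by subadditivity and concavity of entropy.
\end{proof}

\section{Solving the optimization problem for large $q$}

In this section and the next, $q\to\infty$ and $\tau=\tau(q)\to1$ with $\tau\le1$. Put
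\[
\eps=q^{-2},\qquad h=\log3-\tfrac23\log2,\qquad V_0=h+\tau\log q,\qquad V_\ell=\max\,(E+3\tau M)/n,
\]
where the maximum is over all parameters with $\ell^*=\ell$. We study the \emph{gain} $q^2(V_\ell-V_0)$.

\subsection{Model solutions}

Give each position an independent uniform \emph{colour} in $\{X,Y,Z\}$. Let the $W$-word be $0$ at the positions of colour $W$, and $1$ elsewhere. This is the distribution behind the simplest construction of \citet{cw}. The shapes that arise are those with all $s_W\le k$; we call them \emph{clean}, with \emph{colour counts} $a_W=k-s_W$. The clean zero shapes are the monochromatic ones.

The colouring makes $\alpha$ multinomial at the root and multivariate hypergeometric elsewhere, and it sets $\mu=0$. With arbitrary region weights $A$, we call this the \emph{clean solution} $A$. Each $\alpha$ has the form $\prod_Wf_W(u_W)$ on all shapes that its marginals allow, so it is the unique entropy maximizer with those marginals. Each word is uniform given its node. Hence $\Lambda=0$, and the score is
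\[
B_T=nV_0\ \text{ for a root site},\qquad B_T=\tfrac13\sum_W\log\tbinom{k}{s_W}+\tau k\log q\ \text{ for a clean node}.
\]

The \emph{swap} $(j,j')$ is the word with $2$ at position $j$, $0$ at position $j'$, and $1$ elsewhere. The \emph{model solution} $(A,x)$ changes the clean solution only at monochromatic leaves $U$. It gives each swap probability $\eps x_{U,j,j'}$, and gives $\vec1$ the rest.

\begin{lemma}\label{lem:model}
Fix a length, and let $T$ be a clean node or a root site of that length.
\begin{enumerate}
\item[(a)] For model solutions, $F(A,x)=\lim q^2(S_T-B_T)$ exists and is concave in $x$.
\item[(b)] Take any sequence of parameters for which $q^2(S_T-B_T)$ is bounded below. Along a subsequence, for some $(A,x)$, the mass-weighted rates converge to those of the clean solution $A$, and $\limsup q^2(S_T-B_T)\le F(A,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\upsilon_W$ be the law of the $W$-word of $T$ in a clean solution. Put $D_W=\sum_{L\not\ni2}D(\beta_{T,W}(L)\|\upsilon_W(L))$, and $y_{W,L}=q^2\beta_{T,W}(L)$ for words $L$ containing a two. Let $\delta_U=1-\beta_U(\vec1)$ for monochromatic leaves, and $\delta_U=0$ for other leaves. The quantities
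\[
R=N_T-\eps\sum y_{W,L},\qquad R'=\sum_{\text{leaves }U}m_U(N_U-2\delta_U)
\]
are non-negative, as is each term of $R'$.

On words without a two, $-\log\upsilon_W(L)$ agrees with an affine function $l_W(L)$ of the digit sum. It is constant at a node, and has slope $-\log2$ at the root. Thus $\frac13\sum_W\E\,l_W=B_T-\tau k\log q$ for all parameters. With $\hat H_U=q^2(H(\beta_U)-2\delta_U\log q)$ for zero-shape leaves, \eqref{eq:fine} becomes
\begin{equation}\label{eq:scaled}
\begin{split}
q^2(S_T-B_T)={}&\tfrac13\sum_{W,\,L\ni2}\big(\phi(y_{W,L})+(1-l_W(L))y_{W,L}\big)+(\tau-\tfrac23)\sum_Um_U\hat H_U\\
&-q^2\log q\,\big(\tfrac23R+(\tau-\tfrac23)R'\big)-\tfrac13q^2\Big(\Lambda_T+\sum_WD_W\Big).
\end{split}
\end{equation}
We expand each mutual information in $\Lambda_T$ as
\begin{equation}\label{eq:expand}
I(L;v\mid w)=\sum_{L,v,w}D\big(\Pr[L,v,w]\,\big\|\,\Pr[v\mid w]\Pr[L,w]\big).
\end{equation}

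(a) In a model solution, $R'$ and the penalties vanish, and $R,D_W=O(\eps^2)$. In \eqref{eq:expand}, a word without a two contributes $O(\eps^2)$, since the two arguments agree at $x=0$. Words with several twos have probability $O(\eps^2)$. For a word with one two, $q^2$ times each argument converges to a linear function of $x$, and so does $y_{W,L}$. Finally, $\hat H_U\to\sum_{j\ne j'}(x_{U,j,j'}+\phi(x_{U,j,j'}))$. So every term of \eqref{eq:scaled} has a concave limit.

(b) Let $C$ denote constants depending only on the length. A monochromatic leaf has $\hat H_U\le\phi(\xi_U)+C\xi_U$, where $\xi_U=q^2\delta_U$. Any other zero-shape leaf has $N_U\ge1$, so $m_U\hat H_U\le Cq^2R'$, which is absorbed by the term with $\log q$. All terms of \eqref{eq:scaled} are then bounded above, and hence also below. It follows that
\[
y=O(1),\qquad R,R'=o(\eps),\qquad \Lambda_T,D_W=O(\eps),\qquad m_U\xi_U\log\xi_U=O(1).
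\]
Pass to a subsequence on which all parameters converge. The limit has $N_T=0$, $\Lambda_T=0$ and $\beta_{T,W}=\upsilon_W$.

We claim that the limit is a clean solution wherever its mass is positive, and argue from the top down. Suppose that a node has uniform words. Since $I(L;r)=0$, so do its sites, and the marginals of each $\alpha$ are hypergeometric. At a root site they are binomial. In either case $P(\alpha)=0$ identifies $\alpha$. Now $L'$ is uniform given $u'_W$, and we need it to be uniform given $u'$. If $u'_W$ equals the length of the child, the only available word is $\vec1$. Otherwise $u'_W$ determines the class, and the vanishing loss terms give the claim. Convergence of the rates follows by continuity.

If $m_U\to0$, then $m_U\xi_U\to0$ and $\limsup m_U\hat H_U\le0$; put $x_U=0$. At the other monochromatic leaves $\xi_U$ is bounded, so we may assume that $q^2\beta_U$ converges on the swaps, to $x_U$. Since $R'=o(\eps)$, all twos come from these swaps, apart from an expected number $o(\eps)$. Two swaps occur together with probability $O(\eps^2)$. Hence, for a word containing a two, $q^2$ times its mass-weighted probabilities in \eqref{eq:scaled} and \eqref{eq:expand} have the same limits as in the model solution $(A,x)$.

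Now discard $R$, $R'$, $D_W$ and the penalties. In \eqref{eq:expand}, keep only the terms in which $L$ has exactly one two and $w$ has positive limiting mass. This can only increase \eqref{eq:scaled}. By lower semicontinuity of $D$, the upper limit of what remains is at most the limit found in (a).
\end{proof}

\subsection{A recursion for the gain}

At a site of a clean solution, let $\Gamma_i$ be the set of child shapes without colour $W_i$, for $i=2,3$. In $\Gamma_2$, the monochromatic shape of colour $W_3$ is \emph{singled out} as a class of its own. In $\Gamma_3$, those of colours $W_1$ and $W_2$ are singled out. The remaining shapes of $\Gamma_i$ form one class. For numbers $x_u\ge0$, write $x_c$ for their $\alpha$-average over a set $c$, and put
\[
J_i(x)=\sum_{\text{classes }c\subseteq\Gamma_i}\alpha(c)D(x_c\|x_{\Gamma_i})=\min_{y}\sum_c\alpha(c)D(x_c\|y).
\]

For each integer $d\ge1$, define $g_{T,d}$ from the bottom up. A monochromatic leaf longer than $d$ has value $1$, and other leaves have value $0$. A site whose children have values $g_u$ has value $\sum_u\alpha(u)g_u+\Delta_d$, where
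\begin{equation}\label{eq:delta}
\Delta_d=\max_x\Big\{\tfrac13J_2(x)+\tfrac13J_3(x)-\sum_u\alpha(u)D(x_u\|g_u)\Big\}\ \ge0.
\end{equation}
An internal node takes the $A$-average of its sites.

Let $\sigma$ be the least power of two exceeding $d$. Unrolling the recursion, $g_{T,d}$ is the probability that an aligned block of length $\sigma$ is monochromatic, plus the expected sum of the $\Delta_d$ along a random path down from $T$.

\begin{lemma}\label{lem:rec}
For a clean node or root site $T$ of length $k$, we have $\max_xF(A,x)=k\sum_{d=1}^{k-1}g_{T,d}$.
\end{lemma}

\begin{proof}
Number the positions from $0$, and let $\oplus$ be bitwise addition. Since $\alpha(u)=\alpha(s-u)$, applying $j\mapsto j\oplus(z\bmod|U|)$ in every leaf $U$ preserves $F$, for each $z$. By concavity we may average over $z$. Then $x_{U,j,j'}=x_{U,d}$ depends only on $d=j\oplus j'$. Put $x_{U,d}=0$ at leaves where it is undefined, and extend it to the other nodes by averaging over children. In a node without colour $W$, the $W$-word is then the swap $(j,j\oplus d)$ with probability $\eps x_{T,d}+O(\eps^2)$.

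We evaluate $F$ using \eqref{eq:coarse}. Given $u_{W_i}$, the law of each half-word varies with $u$ by $O(\eps)$. Their joint law is thus within $O(\eps^2)$ of the product of its marginals, and the deficit is $o(\eps)$. The entropies $H(u_W)$ do not depend on $x$. Only $\Gamma_i$ contributes to the mutual information in \eqref{eq:coarse}. Each swap $(j,j\oplus d)$ contributes $\eps J_i(x_{\cdot,d})+o(\eps)$, and other words contribute $o(\eps)$. At a leaf, each swap adds $\eps(1-D(x_{U,d}\|1))+o(\eps)$ to the score.

Therefore $F/k=\sum_df_{T,d}$. Here $f=1-D(x\|1)$ at monochromatic leaves longer than $d$, and $f=0$ at other leaves. At a site, $f=\sum_u\alpha(u)f_u+\frac13(J_2+J_3)$, and nodes average their sites. Different $d$ use disjoint variables.

Scaling the variables below $T$ by $t$ changes $f_T$ to $tf_T+\phi(t)x_T$. So the maximum of $f_T$ for given $x_T$ has the form $g-D(x_T\|g)$, where $g$ is the unconstrained maximum. Substituting this form for the children gives \eqref{eq:delta}.
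\end{proof}

\paragraph{Non-root sites.}
Let the children have length $k>d$; otherwise $\Delta_d=0$. At most one $\Gamma_i$ contains several classes. Indeed, each monochromatic shape is singled out only once. Two such shapes occur together only for parent counts $(k,k,0)$, where the set $\Gamma$ of either present colour is a single shape. If neither $\Gamma_i$ contains several classes, then $\Delta_d=0$.

Otherwise call that set $\Gamma$, and put $p_c=\alpha(c)/\alpha(\Gamma)$. Within a class it is optimal to take $x_u\propto g_u$. With $\gamma_c=p_cx_c/x_\Gamma$, the set $\Gamma$ then contributes
\[
\alpha(\Gamma)\,x_\Gamma\Big(1-\log x_\Gamma+\sum_c\gamma_c\log g_c-\tfrac23D(\gamma\|p)\Big)
\]
to the value of the site. The maximum is $\alpha(\Gamma)(\sum_cp_cg_c^{3/2})^{2/3}$. In particular, $g\le1$ at all non-root nodes, by induction. Let $p$ be the total conditional probability of the singled-out shapes, and $b$ the average of $g$ on the rest of $\Gamma$. Then
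\begin{equation}\label{eq:psi}
\Delta_d=\alpha(\Gamma)(\psi-\bar g),\qquad \psi=\big(p+(1-p)b^{3/2}\big)^{2/3},\qquad \bar g=p+(1-p)b.
\end{equation}

The difference $\psi-\bar g$ is convex in $b$ and vanishes at $b=1$, so it is at most $p^{2/3}-p$. Also $\psi^{3/2}\le\bar g^{3/2}+p(1-\bar g^{1/2})$ because $b\le\bar g$. By concavity, $\psi-\bar g\le\frac23p(\bar g^{-1/2}-1)$.

Let $\mathcal M$ be the event that the left child is monochromatic. If its colour is $W$, define, in terms of the parent's counts,
\[
t=\max_{W'\ne W}\Big(\tbinom{a_W+a_{W'}}{k}\Big/\tbinom{a_W}{k}\Big)^{1/3}.
\]
Given $\Gamma$, the child is drawn without replacement from two colours, so $p\ge t^{-3}$. The successive probabilities of drawing $W$ again decrease. Hence the first $\sigma$ positions all have colour $W$ with probability at least $t^{-3\sigma/k}$, and this is a lower bound on $\bar g$. We obtain
\begin{equation}\label{eq:bounds}
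\Delta_d\le\E\big[1_{\mathcal M}(t-1)\big],\qquad \Delta_d\le\tfrac23\,\E\big[1_{\mathcal M}(t^{3\sigma/(2k)}-1)\big].
\end{equation}

\paragraph{Root sites.}
Write $g_d$ for the value of a root site. If $n/2\le d<n$, only the three monochromatic children have $g_u\ne0$. Each has probability $3^{-n}$, and conditional probability $2^{-n}$ in any $\Gamma_i$ containing it. Let $\gamma_i$ be the share of $\sum_u\alpha(u)x_u$ on colour $W_i$. Optimizing the total gives $g_d=3^{-n}(2^ne^{\max_\gamma\Theta})^{1/3}$, where
\[
\Theta=\phi(\gamma_1)+2\phi(\gamma_2)+2\phi(\gamma_3)+\phi(\gamma_1+\gamma_2)+\phi(\gamma_1+\gamma_3)-\gamma_1\log(1-2^{-n}).
\]
Let $\Phi$ be the golden ratio. At $\gamma=(\Phi^{-3},\Phi^{-2},\Phi^{-2})$ we have $\Theta\ge5\log\Phi$. Since $\Theta$ is concave, its tangent plane at any positive point $(v,w,w)$ with $v+2w=1$ gives an upper bound. Thus
\begin{equation}\label{eq:root}
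\Phi^5\ \le\ \frac{(3^ng_d)^3}{2^n}\ \le\ \max\Big\{\frac1{v(v+w)^2(1-2^{-n})},\ \frac1{w^2(v+w)}\Big\}.
\end{equation}

For general $d$, use $x_c/x_{\Gamma_i}\le\alpha(\Gamma_i)/\alpha(c)$ in $J_i=\sum_c\alpha(c)x_c\log(x_c/x_{\Gamma_i})$. This gives $\Delta_d\le\sum_u\alpha(u)(w_u-1)$, where $w_u$ is the product of $(\alpha(\Gamma_i)/\alpha(c))^{1/3}$ over the classes $c\subseteq\Gamma_i$ containing $u$. Monochromatic shapes have $w_u^3\le2^n/(1-2^{-n})$, and the others contribute at most $3^{-n}$ in total. For $n\ge16$, therefore,
\begin{equation}\label{eq:roottail}
\Delta_d+3^{1-n}\le6\cdot2^{n/3}3^{-n}.
\end{equation}

\subsection{Dealing with the minima}

The \emph{imbalance} $\iota$ of a tree or subtree lists the sums $\sum m(e_2-e_1)$ and $\sum m(e_3-e_1)$ over its non-root sites, separately for levels $3$ and $4$. A minimum is at most any convex combination, and we may use weights $\frac13+O(\eps)$. So for every fixed vector $\lambda$ and all large $q$,
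\begin{equation}\label{eq:lagrange}
E+3\tau M\le S+\eps\,\lambda\cdot\iota.
\end{equation}

Let $\ell\in\{3,4\}$ and $k=2^{\ell-1}$. For a clean shape $s$ of length $k$, let $\mathcal K_s$ be the compact set of points $(\iota_T/k,\sum_{d<k/2}g_{T,d})$ given by clean solutions under a node $T$ of that shape. Let $\Pr[s]$ be its multinomial probability, and define
\[
G_\ell=\max\Big\{v:(0,v)\in\sum_s\Pr[s]\operatorname{conv}\mathcal K_s\Big\}.
\]
Uniform region weights show that the set is non-empty and that $G_\ell\ge1/3$. We will not need the values of $G_3$ and $G_4$. By convex separation, for each $\delta>0$ there is a $\lambda$ with
\begin{equation}\label{eq:dual}
\sum_s\Pr[s]\max_{(z,v)\in\mathcal K_s}(v+\lambda\cdot z)\le G_\ell+\delta.
\end{equation}

The next lemma goes in the other direction. Six symmetric copies and two balancing controls per stage are also used, numerically, by \citet{zadeh}.

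\begin{lemma}\label{lem:balance}
If a clean solution under a root site of length $8$ has $\iota=0$, then $\liminf q^2(V_4-V_0)\ge\sum_{d=1}^7g_d$.
\end{lemma}

\begin{proof}
Fix an optimal $x$. The clean imbalance is linear in the \emph{joint weights} $A_T^{(r)}$ and $A_T^{(r)}A_{T[u,r]}^{(r')}$, where $|T|=8$. Mixing in a little of the uniform weights keeps $\iota=0$ and changes $F$ arbitrarily little. So assume that all weights are positive.

The swaps change each rate by a constant multiple of $\eps$, up to $o(\eps)$. We correct this with three pairs of controls. At the root, vary the colour probabilities; the entropy of $\mathrm{Bin}(8,p)$ has non-zero derivative (about $0.87$) at $p=1/3$. At levels $4$ and $3$, vary the region weights of one node with counts $(7,1,0)$ and $(3,1,0)$, respectively; their clean rates are the permutations of $(\log2,\log2,0)$.

The Jacobian of the six clean rate differences is block triangular and invertible. A change of size $O(\eps)$ therefore makes all six differences $o(\eps)$. It changes the clean score by $O(\eps^2)$, since by \eqref{eq:fine} that score depends only on the colour probabilities and is largest at the uniform ones. It changes the contribution of the swaps by $o(\eps)$.

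Place the six relabelled copies of the result under the six root sites, with equal weights. The three terms of every minimum now agree up to $o(\eps)$. Hence $E+3\tau M=S-o(\eps)$, and Lemma~\ref{lem:rec} applies.
\end{proof}

\section{Rigorous comparison of the levels}

\subsection{Level 4}

\begin{lemma}\label{lem:four}
$\liminf q^2(V_4-V_0)\ge c^*:=\max\{G_4+18.6\cdot3^{-7},\ G_3+322.8\cdot3^{-7}\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:root}, we always have $g_4+\dots+g_7\ge4\,\Phi^{5/3}2^{8/3}3^{-8}>18.87\cdot3^{-7}$. We give two clean solutions with $\iota=0$ and apply Lemma~\ref{lem:balance}.

\emph{First solution.} The Shapley--Folkman lemma \citep{starr} states that a point in a sum of convex hulls of sets in $\mathbb R^5$ is a sum in which all but at most five summands lie in the sets themselves. So $G_4$ is attained using a single subtree for all but five shapes. For each of those five, merge the mixture of subtrees by averaging the joint weights. This preserves $\iota$, $g_{T,2}$ and $g_{T,3}$. In $g_{T,1}$, at each site of $T$, it replaces an average of $\psi(b)$ by $\psi$ of the average of $b$.

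A non-monochromatic child in $\Gamma$ has counts $(3,1,0)$ or $(2,2,0)$. By \eqref{eq:psi}, its value lies in $[\frac12,2^{-2/3}]$ or $[\frac13,3^{-2/3}]$, respectively. So $b\ge1/3$, and $b$ varies in an interval shorter than $0.15$. Also $\psi\ge\bar g\ge3/7$. Indeed, two draws from at most eight balls of two colours, at least four of them alike, agree with probability at least $3/7$. Hence
\[
\psi''(b)=\tfrac12p(1-p)b^{-1/2}\psi^{-2}\le4.72\,p.
\]
Merging at shape $s$ thus costs at most $\frac18(0.15)^2\cdot4.72\cdot\Pr[s,\mathcal M]$. At most $12$ of the $3^8$ colourings have shape $s$ and a monochromatic left half. The five merges therefore cost less than $0.27\cdot3^{-7}$, which gives the first bound.

\emph{Second solution.} At level $3$ the sets $\mathcal K_s$ are convex, so weights depending only on the shape attain $G_3$. Using them balances level $3$ and gives $g_1\ge G_3$. At level $4$, choose $W_1$ as in Table~\ref{tab:four} and order the other two colours uniformly. Then $\sum me_2=\sum me_3$.

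The clean rate of a colour is a hypergeometric entropy. For counts $0,1,2,3,4$ it is $0$, $1$, $1.41380$, $1.59167$, $1.64189$ bits, and it is symmetric under $a\mapsto8-a$. This gives the fourth column. The last column follows from $\psi\ge p^{2/3}$.

\begin{table}[t]
\centering
\begin{tabular}{c|r|c|r|l}
counts & colourings & $a_{W_1}$ & $\sum(2e_1-e_2-e_3)$ in bits & share of $3^7g_2$, at least\\ \hline
$8,0,0$ & 3 & -- & $0$ & $1$\\
$7,1,0$ & 48 & 1 & $48.0$ & $8\cdot2^{1/3}$\\
$6,2,0$ & 168 & 2 & $237.5$ & $12\,(14/3)^{1/3}$\\
$6,1,1$ & 168 & 1 & $-69.5$ & $12\,(7/3)^{1/3}$\\
$5,3,0$ & 336 & 3 & $534.8$ & $8\cdot14^{1/3}$\\
$5,2,1$ & 1008 & 2 & $237.8$ & $24\cdot7^{1/3}$\\
$4,4,0$ & 210 & 4 & $344.8$ & $35^{1/3}+70^{1/3}/2$\\
$4,2,2$ & 1260 & 2 & $-287.4$ & $6\cdot15^{1/3}$\\
$3,3,2$ & 1680 & 2 & $-597.6$ & $0$\\ \hline
$4,3,1$ & 1680 & 3 & $909.6$ & $8\cdot35^{1/3}$\\
$4,3,1$ & 1680 & 1 & $-2072.4$ & $8\cdot5^{1/3}$
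\end{tabular}
\caption{Regions at level $4$. The last two rows are alternatives.}\label{tab:four}
\end{table}

For counts $(4,3,1)$, use the last row with probability $\theta$. The fourth column sums to about $1358$ at $\theta=0$ and about $-133$ at $\theta=1/2$, so some $\theta<1/2$ balances level $4$. The sum of the last column decreases in $\theta$ and exceeds $152$ at $\theta=1/2$. Thus $g_2=g_3>152\cdot3^{-7}$, which gives the second bound.
\end{proof}

\subsection{Levels 2 and 3}

\begin{lemma}\label{lem:low}
$\limsup q^2(V_2-V_0)\le0.44$ and $\limsup q^2(V_3-V_0)\le G_3+321.1\cdot3^{-7}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:lagrange}, and apply Lemmas~\ref{lem:model} and~\ref{lem:rec} to each root site. For $n=2$, \eqref{eq:root} with $v=\Phi^{-3}$ gives $g_1\le\frac19(16\Phi^5/3)^{1/3}<0.44$.

For $n=4$, taking $v=0.244$ gives $g_2=g_3\le(16\cdot11.3)^{1/3}/81<5.655/81$. By \eqref{eq:dual}, it remains to show that $\Delta_1\le0.58/81$ at the root, since $11.89/81<321.1\cdot3^{-7}$.

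Let $b_i$ be the average of $g$ over the shapes of $\Gamma_i$ that are not singled out. Counting colourings whose first two positions agree gives $b_2\ge7/15$ and $b_3\ge3/7$. Take $y=b_i$ in the definition of $J_i$. By joint convexity, this class contributes at most $\sum\alpha(u)D(x_u\|g_u)$, summed over its members. Now \eqref{eq:delta} separates over $u$, and only the three monochromatic shapes can contribute positively. Apart from the factor $1/81$, they contribute
\begin{align*}
\max_x\{\tfrac13D(x\|b)-D(x\|1)\}&=\tfrac23b^{-1/2}+\tfrac b3-1&&\text{for colours }W_2,W_3,\\
\max_x\{\tfrac13D(x\|b)-\tfrac23D(x\|1)\}&=\tfrac13(b^{-1}+b-2)&&\text{for colour }W_1,
\end{align*}
with $b\in[3/7,1]$. The total is at most $2\cdot0.162+0.254<0.58$.
\end{proof}

\subsection{Levels 5 and above}

We first bound the model solutions, and then obtain a bound that is uniform in the level.

\begin{lemma}\label{lem:deepmodel}
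There are $\lambda$ and $\zeta_0>0$ with the following property. Let $T$ be a root site of length at least $16$, or a clean node of length at least $1/\zeta_0$ whose colour frequencies are within $\zeta_0$ of $1/3$. Then every clean solution satisfies
\[
\sum_dg_{T,d}+\lambda\cdot\iota_T/|T|\ \le\ G_4+18.49\cdot3^{-7}.
\]
\end{lemma}

\begin{proof}
First let $T$ be a root site, and unroll the recursion. The values at length $8$ for $d\le3$, together with the imbalance, contribute at most $G_4+\delta$ by \eqref{eq:dual}.

Next take the terms $\Delta_d$ at sites with children of length $8$, together with the monochromatic probabilities for $d=4,\dots,7$. Here $\Pr[\mathcal M]=3^{-7}$. Summing over the counts of the right half gives
\[
\bar t:=\E[t\mid\mathcal M]=3^{-8}\sum_{a+b+c=8}\frac{8!}{a!\,b!\,c!}\Big(\tbinom{16-\min(b,c)}8\Big/\tbinom{8+a}8\Big)^{1/3}.
\]
For $a=0,\dots,8$, the sums over $b,c$ are at most $2925$, $6441$, $7246$, $5324$, $2498$, $816$, $164$, $21$, $1$. So $\bar t<3.877$. Use the first bound in \eqref{eq:bounds} for $d\ge4$ and the second for $d\le3$. By Jensen's inequality, the contribution is at most
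\[
3^{-7}\Big(4\bar t+\tfrac43(\bar t^{\,3/4}-1)+\tfrac23(\bar t^{\,3/8}-1)\Big)<18.301\cdot3^{-7}.
\]

Now let the children have length $k\ge16$. For each $d<k$, the terms $\Delta_d$ and the monochromatic probability at length $k$ total at most
\[
\E[1_{\mathcal M}t]\le\sum_{W\ne W'}\E\big[\alpha(\text{only colour }W)^{2/3}\,\alpha(\text{no colour }W')^{1/3}\big]\le6\cdot2^{k/3}3^{-k},
\]
by H\"older's inequality. By \eqref{eq:roottail}, the same bound holds at the root. Summing over $d$ and over $k=16,32,\dots$ gives less than $0.185\cdot3^{-7}$. The total is below $G_4+18.487\cdot3^{-7}$ for small $\delta$.

For a node, blocks are sampled without replacement. The first two contributions are bounded by expectations of fixed functions of a block of length $16$, whose law tends to uniform as $\zeta_0\to0$. In the third, the two probabilities have means at most $(1/3+\zeta_0)^k$ and $(2/3+\zeta_0)^k$. So the bound holds for small $\zeta_0$.
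\end{proof}

\begin{lemma}\label{lem:deep}
$\limsup_{q\to\infty}\ \sup_{\ell\ge5}\ q^2(V_\ell-V_0)\le G_4+18.5\cdot3^{-7}$.
\end{lemma}

\begin{proof}
Put $\zeta=\min(\zeta_0/2,10^{-6})$. Let $k_0\ge1/\zeta$ be a power of two, chosen below independently of $q$. The finitely many levels with $16\le n<k_0$ are covered by \eqref{eq:lagrange} and Lemmas~\ref{lem:model}, \ref{lem:rec} and~\ref{lem:deepmodel}. So take arbitrary parameters with $n\ge k_0$.

Call a node of length $k$ \emph{exceptional} if some $s_W\ge(2/3+\zeta)k$. This includes every zero-shape leaf. Descend from the root, and \emph{stop} at the first node that is exceptional or has length $k_0$. The sites above the stopped nodes are the \emph{upper} sites. The stopped nodes that are not exceptional are \emph{regular}; Lemma~\ref{lem:deepmodel} applies to their shapes.

\emph{Upper sites.} Give the digits $0,1,2$ the weights $\pi=(\frac13,\frac23,\frac43\zeta\eps)$. Let $\pi_k(j)$ be the total product weight of the words of length $k$ and sum $j$, and let $\nu_{k,j}$ be the normalized distribution on them. At an upper site, consider the law that $u_W$ has under these product weights, conditioned on $s_W$ unless the site is at the root. Let $K_W$ be the mass-weighted sum of the relative entropies of the actual laws of $u_W$ from these laws, and put $K=\sum_WK_W$. Telescoping gives
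\[
\sum_{\text{upper}}mH(u_W)=n\log(1+\tfrac43\zeta\eps)-\sum_{T\text{ stopped}}m_T\log\pi_{|T|}(s_{T,W})-K_W.
\]

We split the mutual information in \eqref{eq:coarse} according to $j=u'_W$, for children of length $k$. If $j\ge(2/3+\zeta)k$, all children concerned are exceptional, and the information is at most the average of their divergences $D(\beta_{\cdot,W}\|\nu_{k,j})$. For smaller $j$, it is at most the entropy of the class. There are at most three classes, and comparison with the weights $1,q^{-3},q^{-3}$ bounds this entropy by $3p\log q+2q^{-3}$. Here $p$ is the conditional probability of the classes defined by a zero in another coordinate. Such a child has a coordinate above $5k/4$, so $N\ge k/4$. Call a zero-shape leaf with $N\ge k/4$ \emph{far}. The rates $e_2$ and $e_3$ together thus add at most $2\log q$ to the score per unit mass of far leaves.

For regular $T$ of length $k$, we have $\frac13\sum_W\log\pi_k(s_W)\ge B_T-kV_0$. Therefore
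\begin{equation}\label{eq:upper}
S-nV_0\le\tfrac43\zeta\eps n+O(nq^{-3})-\tfrac13K+\sum_{\text{regular}}m_T(S_T-B_T)+\sum_{\text{exceptional}}m_TZ_T,
\end{equation}
where both sums are over stopped nodes, and
\[
Z_T=S_T-kV_0+\tfrac13\sum_W\big(D(\beta_{T,W}\|\nu_{k,s_W})-\log\pi_k(s_W)\big)+2[T\text{ is far}]\log q.
\]

\emph{Exceptional nodes gain little.} Put $Q=\zeta^2q$. We have $-\log\pi(a)=\log3-a\log2+[a=2]\log(q^2/\zeta)$. So \eqref{eq:fine} and $\tau\ge5/6$ give
\[
Z_T\le(\tau-\tfrac23)\sum_Um_U\big(H(\beta_U)-N_U\log Q\big)+2[T\text{ is far}]\log q,
\]
with $U$ ranging over the zero-shape leaves in the subtree of $T$. For a far leaf this is negative when $q$ is large, since $H\le k\log3$, $N\ge k/4$ and $k\ge k_0$.

For any zero-shape leaf of length $k$, we have $H-N\log Q\le\log\sum_LQ^{-|\{j:L_j\ne1\}|}$, where $L$ has a prescribed digit sum. This is at most $k\log(1+2/Q)$. If $k\le Q$, it is also at most $\log\sum_i(k/Q)^{2i}/i!=k^2/Q^2$, where $i$ is the smaller of the numbers of zeros and twos. In all cases,
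\[
Z_T\le|T|\min\{|T|/Q^2,\ 1/Q\}.
\]

\emph{Exceptional nodes are rare.} For a power of two $k$, let $\rho_k$ be the expected fraction of positions in exceptional stopped nodes of length at least $k$. Generate a $W$-word by running the upper sites and filling each stopped node from $\nu$. By the chain rule and data processing, its relative entropy from independent digits with law proportional to $\pi$ is at most $K_W$.

Let $\Xi_W$ be the sum of $(\text{digit sum}-(2/3+\zeta/2)k)_+$ over the aligned blocks of length $k$ in this word. Then $\sum_W\E\,\Xi_W\ge\zeta\rho_kn/2$. For large $q$, the reference digits have mean at most $2/3+\zeta/4$. The variational formula for relative entropy and Hoeffding's lemma give
\[
\tfrac\zeta4\E\,\Xi_W\le K_W+\tfrac nk\log\big(1+e^{-k\zeta^2/32}\big),
\qquad\text{so}\qquad
\rho_k\le24\zeta^{-2}\big(K/n+e^{-k\zeta^2/32}\big).
\]
Also $|\iota_T|=O(|T|)$. Summing over powers of two, with constants depending only on $\zeta$ and $\lambda$,
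\[
\sum_{\text{exceptional}}m_T(Z_T+\eps\lambda\cdot\iota_T)\le C\eps n\sum_{k_0\le k\le2Q}k\rho_k\le\frac{C'K}q+C'\eps n\sum_{k\ge k_0}ke^{-k\zeta^2/32}.
\]
For large $q$, the first term is absorbed by $-K/3$ in \eqref{eq:upper}. Choose $k_0$ so that the second is at most $\zeta\eps n$.

Regular nodes have the fixed length $k_0$. Lemmas~\ref{lem:model}, \ref{lem:rec} and~\ref{lem:deepmodel} therefore give, uniformly in their parameters,
\[
S_T-B_T+\eps\lambda\cdot\iota_T\le\eps k_0\big(G_4+18.49\cdot3^{-7}+o(1)\big).
\]
Their total mass is at most $n/k_0$. Since $3\zeta<0.01\cdot3^{-7}$, the lemma follows from \eqref{eq:lagrange} and \eqref{eq:upper}.
\end{proof}

\subsection{Final assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $G_3\ge1/3$, we have $c^*>0.48$. All bounds in Lemmas~\ref{lem:low} and~\ref{lem:deep} are therefore at most $c^*-0.1\cdot3^{-7}$.

For a constant $c$, put $\tau_c=(\log(q+2)-h-c\eps)/\log q$, which tends to $1$ from below. Then $\Omega=3\tau_c$ is feasible in \eqref{eq:problem} exactly when $q^2(V_\ell-V_0)\ge c$ at $\tau=\tau_c$. For large $q$, this holds at level $4$ with $c=c^*-0.01\cdot3^{-7}$, by Lemma~\ref{lem:four}. It fails at all other levels with $c=c^*-0.09\cdot3^{-7}$. Feasibility is monotone in $\Omega$ because $M\ge0$. The optima thus differ by at least $0.24\cdot3^{-7}/(q^2\log q)>10^{-4}/(q^2\log q)$.
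\end{proof}

\section{Convergence for every $q$}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The clean solution with uniform weights gives $\Omega(q,\ell)\le3(\log(q+2)-h)/\log q$ at every level. The telescoping in Lemma~\ref{lem:count}, applied to one dimension, gives $E\le n\log3$. Since $q+2>3$, optimal solutions have $M/n$ bounded below by a positive constant depending on $q$. It therefore suffices to prove the following for large $\ell$: a solution at any level $\ell_1\ge\ell$ can be converted to any level $\ell_2\ge\ell$, losing $O(\ell^{3/2}2^{-\ell})$ in $E/n$ and $M/n$.

Let $\ell_0$ be the largest integer with $6^{\ell-\ell_0}\ge18\ell$, and put $k=2^{\ell_0-1}$. Then $(\log k)/k=O(\ell^{3/2}2^{-\ell})$. Discard all sites above level $\ell_0$. A site of length $k'$ has $e_1\le\log(2k'+1)$, so $E/n$ drops by $O((\log k)/k)$. Cut each longer zero-shape leaf into blocks of length $k$, and condition each block on its digit sum. By subadditivity of entropy, $M/n$ drops by at most $\log(2k+1)/k$.

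What remains is a probability mixture of subtrees of length $k$. Fewer than $18\ell$ linear statistics of this mixture enter $E$ and $M$. By Carath\'eodory's theorem, we can preserve all of them using at most $18\ell$ subtrees of each shape $s$.

Now build a tree of level $\ell_2$. The root uses one region and draws the shape $2^{\ell_2-\ell_0}s$ with the probability of $s$ in the mixture. Its rates are at least $-P(\alpha)\ge-O(\ell_2)$. If $s$ is a zero shape, the new leaf concatenates independent words from the average law for $s$. By concavity, this does not reduce $M$. If $s$ is positive, halve the shape deterministically down to level $\ell_0$, so that all intervening rates are zero. The regions provide $6^{\ell_2-\ell_0}\ge18\ell$ descendants with arbitrary relative masses, and we place the subtrees of the mixture there.
\end{proof}

\section{Discussion}

We have shown that more recursion can make combination loss analysis strictly worse, even with a perfect optimizer. For large $q$, the best level is the one reached by \citet{dupont}, and $\Omega(q,\infty)>\Omega(q,4)$.

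The proof uses compactness and gives no explicit $q_0$. In particular, it does not decide whether level $5$ improves on level $4$ at $q=5$; at that value we only have Theorem~\ref{thm:limit}. It does show that no general argument converts a level-$4$ solution into an equally good deeper one. The cause is that a site distinguishes the zero-shape leaves among its children, but not those among its grandchildren. An extraction step that could use the latter would be a natural way to try to recover the loss.

\begin{thebibliography}{99}
\bibitem[Alman et~al.(2025)]{alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025. arXiv:2404.16349.
\bibitem[Ambainis et~al.(2015)]{aflg} A.~Ambainis, Y.~Filmus, and F.~Le Gall. Fast matrix multiplication: limitations of the laser method. arXiv:1411.5414. Conference version in \emph{STOC}, 2015.
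\bibitem[Coppersmith and Winograd(1990)]{cw} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9(3):251--280, 1990.
\bibitem[Duan et~al.(2023)]{dwz} R.~Duan, H.~Wu, and R.~Zhou. Faster matrix multiplication via asymmetric hashing. \emph{FOCS}, 2023.
\bibitem[Dupont et~al.(2026)]{dupont} E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams, and M.~Balog. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.
\bibitem[Le Gall(2014)]{legall} F.~Le Gall. Powers of tensors and fast matrix multiplication. \emph{ISSAC}, 2014.
\bibitem[OpenAI(2026)]{openai} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem[Starr(1969)]{starr} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37(1):25--38, 1969.
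\bibitem[Vassilevska Williams et~al.(2024)]{vxxz} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. \emph{SODA}, 2024.
\bibitem[Zadeh(2026)]{zadeh} R.~Zadeh. A faster matrix multiplication algorithm through structured optimization. arXiv:2610.10593, 2026.
\end{thebibliography}
\end{document}
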